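# An Area Law for the Split-batch Gradient Cosine

Claude

*Autonomous unpublished manuscript*

## Abstract

Large-batch methods such as AGVM and SimiGrad measure gradient noise by the cosine between the two halves of a mini-batch. However, this cosine can be close to one when the true gradient is zero, and it can fall as the batch grows. We ask what it certifies about the true gradient, assuming only that the per-sample gradients are i.i.d. with a finite first moment. The answer is an area: the disagreement between the halves, suitably weighted and summed over all scales of batch size. Firstly, in every dimension, the norm of the true gradient is at least a constant times the mean per-sample norm times $e^{-\text{area}}$. Secondly, this bound is optimal for every slowly varying envelope on the disagreement, up to a universal rescaling of the envelope. Its exponent is asymptotically exact for small, nearly flat envelopes. Thirdly, if the batch is cut at a uniformly random point and the angle replaces the cosine, the inequality holds with constant one. Both bounds are never worse than the variance-based bound by more than a constant factor, and the cosine bound can be better by an unbounded factor.

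## 1 Introduction

Training with large batches calls for a cheap measure of gradient noise. A convenient one splits the batch in two and computes the cosine between the half-batch gradients. Qin et al. [2] use it to adapt the batch size. Xue et al. [1] compute it for each module of a dense visual predictor, and their algorithm AGVM sets the module learning rates from it.

The analysis in [1, Appendix A.4] uses two properties of the expected cosine. It should equal the squared norm of the true gradient divided by the second moment of the batch gradient. It should also increase with the effective batch size.

Neither property holds for general noise. For $1<\alpha<2$, a centered $\alpha$-stable variable without positive jumps is positive with probability $1/\alpha$ [3]. With such per-sample gradients, the true gradient is zero, yet the expected cosine is $(2/\alpha-1)^2$ at every batch size. Section 4 gives a two-point law whose cosine falls from almost one to almost zero and then rises again.

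This raises a question: *what does agreement between the two halves certify about the true gradient?* We show that the right statistic is the area under the disagreement curve, drawn against the logarithm of the batch size. Per-sample gradients cannot cancel unless the halves disagree at some batch sizes, and each doubling of the batch accounts for only a limited amount of cancellation.

This work makes three main **contributions**, all for i.i.d. sampling at fixed weights. **Firstly**, we bound the true gradient from below by the area, with no dependence on dimension and no variance assumption (Theorem 1). **Secondly**, we construct matching noise distributions under slowly varying envelopes, which shows that both the slope and the cap of our weight function are best possible (Theorem 2). **Thirdly**, for a randomly cut batch we prove an inequality with constant one, which is attained within a factor $\sqrt2$ at every noise level (Theorem 3).

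## 2 Preliminary and Notation

Fix the weights $w$ and one network module. Let $r,r_1,r_2,\ldots\in\mathbb R^d$ be i.i.d. per-sample gradients. For a finite dataset this means sampling with replacement. Throughout, we assume $0<\mathbb E\|r\|<\infty$. Write

$$m=\mathbb E r=\nabla f(w),\qquad g_n=\frac1n\sum_{j=1}^n r_j .$$

A prime denotes an independent copy. Let $U(x)=x/\|x\|$ and $U(0)=0$. We set $\cos(x,y)=\langle U(x),U(y)\rangle$ and $\angle(x,y)=\arccos(\cos(x,y))$.

**Split-batch Disagreement.** For two halves of size $n$, the statistic of [1, 2], without the learning rate, has expectation

$$\Phi(n)=1-\mathbb E\cos(g_n,g_n')=1-\|\mathbb E\,U(g_n)\|^2\in[0,1].$$

**Noise-to-signal Ratios.** We use

$$R=\frac{\mathbb E\|r\|}{\|m\|},\qquad B=\frac{\mathbb E\|r-m\|^2}{\|m\|^2},$$

and set both to $\infty$ if $m=0$. The ratio $R$ measures how much the per-sample gradients cancel. The ratio $B$ is the gradient noise scale of McCandlish et al. [4]. The variance-based bound is $R\le\sqrt{1+B}$, which follows from Cauchy–Schwarz.

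## 3 Our Approach

Our goal is to bound $R$ using directions alone.

**Area under the Cosine Curve.** Let $\kappa=\frac12\log2$ and define

$$\omega(x)=\min\Big\{\frac x4+5x^2,\ \kappa\Big\},\qquad \mathcal A_L=\sum_{k=0}^{L-1}\omega\big(\Phi(2^k)\big),\qquad \mathcal A=\mathcal A_\infty .$$

**Theorem 1 (area law).** *For every $d$ and every $L\ge1$,*

$$\mathbb E\|g_{2^L}\|+\|m\|\ \ge\ \frac{e^{-\mathcal A_L}}{\sqrt2}\,\big(\mathbb E\|r\|+\|m\|\big).\tag{1}$$

*Moreover,*

$$\frac{1+R}{2\sqrt2}\ \le\ e^{\mathcal A}\ \le\ \sqrt{1+80B}.\tag{2}$$

The curve may alternate between agreement and disagreement any number of times, but the factor $\sqrt2$ in (1) is paid only once. The proof is in Appendix A.1.

**Optimality of the Area.** Call a positive sequence $(\phi_k)_{k\ge0}$ a *slowly varying envelope* if $2^{-1/4}\le\phi_{k+1}/\phi_k\le2^{1/4}$ for all $k$. A law *obeys* the envelope if $\Phi(2^k)\le\phi_k$ for all $k$. Values $\phi_k\ge1$ are allowed and impose no constraint. By Theorem 1, every law that obeys the envelope satisfies

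$$\log(1+R)\le\sum_k\omega(\phi_k)+\log(2\sqrt2).$$

**Theorem 2 (converse).** *Let $(\phi_k)$ be a slowly varying envelope.*

*(a) Some integrable law on $\mathbb R$ obeys it and has $\log(1+R)\ge\sum_k\omega(\phi_k/10^4)$.*

*(b) For each $\eta\in(0,1)$ there is $\delta>0$, depending only on $\eta$, with the following property. If $\phi_k\le\delta$ and $\phi_{k+1}\le(1+\delta)\phi_k$ for all $k$, then some integrable law on $\mathbb R$ obeys the envelope and has $\log(1+R)\ge(1-\eta)\sum_k\omega(\phi_k)$.*

Part (a), applied to an envelope with a long high plateau, shows that the cap $\kappa$ cannot be lowered. Part (b) shows the same for the slope $1/4$.

The two theorems also give a dichotomy: *a slowly varying envelope forces $\nabla f(w)\ne0$ if and only if $\sum_k\phi_k<\infty$.* In particular, convergence of the cosine to one is not enough. Theorem 2 is proved in Appendix A.2.

**Extension to a Random Cut.** A small change to the measurement removes both the weight function and the prefactor. Cut a batch of size $b$ at a uniformly random point, and record the expected angle between the two parts:

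$$\Theta(b)=\frac1{b-1}\sum_{j=1}^{b-1}\mathbb E\,\angle(g_j,g'_{b-j}),\qquad \mathcal T=\frac1\pi\sum_{b=2}^\infty\frac{\Theta(b)}b .$$

**Theorem 3 (area law with constant one).** *For every $d$,*

$$\|\nabla f(w)\|\ \ge\ \mathbb E\|r\|\,\exp\Big(-\frac1\pi\sum_{b=2}^\infty\frac{\Theta(b)}b\Big).\tag{3}$$

*In the other direction, $e^{\mathcal T}\le1+20\sqrt B$. For every finite value of $R\ge1$, some law has $e^{\mathcal T}\le\sqrt2\,R$.*

A deterministic gradient gives equality in (3). The last assertion shows that the coefficient $1/\pi$ cannot be lowered. The proof is in Appendix A.3.

**Discussion on Stationary Points.** The area law limits how often the halves can agree when the true gradient is zero.

**Corollary 4.** *Suppose $m=0$ and $\sigma_q=(\mathbb E\|r\|^q)^{1/q}<\infty$ for some $q\in(1,2]$. Fix $\epsilon\in(0,1/5)$, and let $N_L$ count the indices $k<L$ with $\Phi(2^k)\le\epsilon$. Then*

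$$(1-5\epsilon)N_L\le\Big(\frac2q-1\Big)L+3+2\log_2\frac{\sigma_q}{\mathbb E\|r\|}.$$

*For each $q<2$ and each such $\epsilon$, the supremum of $\liminf_L N_L/L$ over these laws is at least $2/q-1$.*

Thus $2/q-1$ is the exact worst-case fraction of scales with near-perfect false agreement, in the limit $\epsilon\to0$.

**Discussion on Measurement.** Cosines are bounded, so estimating them needs no further tail assumption. For each $k<L$, let $\hat\Phi_k$ be the average of $K$ observations of $1-\cos(g_{2^k},g'_{2^k})$, with all observations independent. Put $\hat{\mathcal A}=\kappa\sum_{k<L}\min\{1,20\hat\Phi_k\}$.

**Corollary 5.** *If $K\ge1600\log(2(L+1)/\delta)$, then with probability at least $1-\delta$,*

$$\mathbb E\|g_{2^L}\|\ge\tfrac13e^{-\hat{\mathcal A}}\,\mathbb E\|r\|\qquad\text{and}\qquad e^{\hat{\mathcal A}}\le1.1\sqrt{1+640B}.$$

Both corollaries are proved in Appendix A.4.

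**Comparisons with Existing Works.** Table 1 lists the closest bounds that we know. Replacing each term of $\mathcal A_L$ by its cap turns (1) into the square-root bound of Hornich and Mattner. Theorem 1 improves that bound by a factor close to $\sqrt2$ for every scale at which the halves nearly agree.

The Spitzer–Wald bound is the closest in form. It is one-dimensional and measures disagreement with the unknown true gradient. Our bounds use only the disagreement between the two parts, so scales at which both parts agree on a wrong direction cost almost nothing.

*Table 1: Bounds on cancellation among i.i.d. samples.*

| Result | Information used | Setting | Conclusion |
|---|---|---|---|
| Noise scale [4] | variance | any $d$, finite variance | $R\le\sqrt{1+B}$ |
| Hornich–Mattner [5] | none | $d=1$, $m=0$ | $\mathbb E\lvert g_n\rvert\gtrsim\mathbb E\lvert r\rvert/\sqrt n$ |
| Spitzer–Wald [6, 7] | agreement with the true sign | $d=1$, $m>0$ | $\frac{1+R}2\le\exp\sum_n\frac{\mathbb P(g_n\le0)}n$ |
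| Theorem 1 | cosine between halves | any $d$ | $1+R\le2\sqrt2\,e^{\mathcal A}$ |
| Theorem 3 | angle at a random cut | any $d$ | $R\le e^{\mathcal T}$ |

## 4 Examples

### 4.1 Comparison to the Noise Scale

Let $\delta,\mu\in(0,1/4]$. Take $r=1$ with probability $1-\delta$, and $r=1-(1-\mu)/\delta$ otherwise. This models many easy samples that are nearly balanced by a few hard ones. We have

$$m=\mu,\qquad 1+R=\frac{2(1-\delta)}\mu,\qquad B=\frac{(1-\delta)(1-\mu)^2}{\delta\mu^2}.$$

**The curve is not monotone.** For $n<(1-\mu)/\delta$, a single hard sample makes $g_n$ negative. Hence $\Phi(n)=1-(2(1-\delta)^n-1)^2$ in this range. For small $\delta$, the disagreement starts near zero and is almost one at $n\approx(\log2)/\delta$. It later returns to zero.

**The area has the right size.** We have $\Phi(n)\le4\mathbb P(g_n\le0)\le4n\delta$, and $\Phi(n)\le4B/n$ by (7) below. Outside the range $1/\delta\le 2^k\le1/(\delta\mu^2)$, these bounds decay geometrically. Therefore $\mathcal A\le\log(1/\mu)+O(1)$, uniformly in $\delta$. So $e^{\mathcal A}$ is within a constant factor of $R$, whereas $\sqrt{1+B}$ is too large by a factor of order $\delta^{-1/2}$.

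### 4.2 Ablation Study

**Effective batch size.** Suppose the per-sample gradient of a head is distributed as the average of $2^j$ independent backbone gradients. By Section 4.1, the head may still have the larger $\Phi$ at a given batch size. Its area, however, is a tail of the backbone's series and is never larger. The ordering used in [1] therefore holds for the area in this model.

**Independent sampling is needed.** Consider the dataset $\{M,-M,1,\ldots,1\}$ of size $N\geq 3$, with $M>0$, sampled without replacement. Two halves of size $n$ have cosine one unless $-M$ is drawn, so their expected disagreement is at most $4n/N$. The area over all feasible sizes is below $2$, while $R\to\infty$ as $M\to\infty$.

## 5 Related Work

**Gradient Noise in Large-batch Training.** The split-batch cosine comes from Qin et al. [2], and its module-wise use from Xue et al. [1]. McCandlish et al. [4] estimate $B$ from gradient norms at two batch sizes. Gray et al. [8] use per-example norms, and Naganuma et al. [9] extend the noise scale to non-Euclidean optimizers. These works target second-moment quantities. We do not know of an earlier distribution-free bound on the true gradient in terms of the split-batch cosine.

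**Fluctuations of Random Walks.** Series of the form $\sum_n\mathbb P(g_n\le0)/n$ go back to Sparre Andersen and Spitzer [6, 7]. The third row of Table 1 follows by combining the formula for the mean ladder epoch with Wald's identity. For centered walks with finite variance, Rosén [10] proved absolute convergence of $\sum_n(\mathbb P(g_n>0)-\frac12)/n$. Vysotsky and Zaporozhets [11] obtained uniformity over directions in $\mathbb R^d$. These results are qualitative predecessors of the case $q=2$ of Corollary 4.

Our proofs borrow several ideas. Lemma 8 is a non-centered vector form of Hornich's inequality, whose best constants are due to Mattner [5]. The first-passage inequality (10) is closely tied to Klass's prophet inequality [12], which follows by adding its two signs in the centered case. We also use Kac's formula for the expected maximum [6] and the classical random-hyperplane identity for angles [13].

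## 6 Conclusion

For i.i.d. integrable gradients, a high split-batch cosine at one batch size does not certify a nonzero gradient. A finite area under the disagreement curve does, and it gives an explicit bound in every dimension. The slope and cap of the cosine bound are optimal, as is the coefficient of the random-cut bound.

**Limitation.** At intermediate levels of disagreement, Theorems 1 and 2 match only up to the factor $10^4$, which we have not optimized. A curve measured up to a finite batch size bounds $\mathbb E\|g_{2^L}\|$. Passing from there to $\|\nabla f\|$ needs some control of the remaining scales. Our results concern the statistic at fixed weights, and we make no claim about the convergence or empirical performance of AGVM.

## A Appendix

We extend the notation with

$$V(n)=\mathbb E\|g_n\|+\|m\|,\qquad p(n)=\frac{1-\|\mathbb E\,U(g_n)\|}2\in[0,\tfrac12],$$

so that $\Phi=4p(1-p)$. The law of large numbers in $L^1$ gives $V(n)\to2\|m\|$. We write $\gamma$ for a standard Gaussian vector in $\mathbb R^d$, independent of the samples. Since $x/4+5x^2\le5x/4$ on $[0,1/5]$, we have

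$$\omega(x)\le\kappa\min\{1,5x\}.\tag{4}$$

### A.1 Proof of Theorem 1

The variable $g_{\ell n}$ is an average of $\ell$ independent copies of $g_n$. It therefore suffices to prove each of the next three lemmas for $n=1$. In the first two, $e$ is a unit vector with $\langle\mathbb E\,U(r),e\rangle=1-2p(1)$.

**Lemma 6.** $V(2n)\ge(1-p(n))\,V(n)$.

*Proof.* Testing $r+r'$ against the direction of the longer summand gives

$$\|r+r'\|\ge\|r\|+\|r'\|-\min\{\|r\|,\|r'\|\}\,(1-\cos(r,r')).$$

Put $P_t=\mathbb P(\|r\|>t)$ and $v_t=\mathbb E[U(r)\mathbf 1_{\|r\|>t}]$. By independence, the subtracted term has expectation

$$\int_0^\infty(P_t^2-\|v_t\|^2)\,dt\le\int_0^\infty(P_t-\langle v_t,e\rangle)(P_t+\langle v_t,e\rangle)\,dt .$$

The first factor equals $\mathbb E[(1-\langle U(r),e\rangle)\mathbf 1_{\|r\|>t}]$, which is at most $2p(1)$. The second factor is nonnegative and integrates to $\mathbb E\|r\|+\langle m,e\rangle\le V(1)$. Hence $\mathbb E\|g_2\|\ge\mathbb E\|r\|-p(1)V(1)$. Add $\|m\|$ to both sides. ∎

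**Lemma 7.** $p(2n)\le2p(n)$.

*Proof.* For vectors $x,y$, put $a=\langle U(x),e\rangle$ and $a'=\langle U(y),e\rangle$. We claim that $\langle U(x+y),e\rangle\ge a+a'-1$.

This is immediate if $a+a'\le0$ or if one vector is zero. Otherwise $x+y\neq0$, and by symmetry we may assume $a\ge|a'|$. Let $t=\langle x+y,e\rangle=a\|x\|+a'\|y\|$.

- If $t\ge0$, then $t/\|x+y\|\ge t/(\|x\|+\|y\|)\ge a'$.
- If $t<0$, then $a'<0$, $\|y\|>\|x\|$ and $t\ge a'(\|y\|-\|x\|)$. So $t/\|x+y\|\ge t/(\|y\|-\|x\|)\ge a'$.

Since $a'\ge a+a'-1$, the claim follows. Taking expectations at $(x,y)=(r,r')$ gives $1-2p(2)\ge1-4p(1)$. ∎

**Lemma 8.** $V(\ell n)\ge V(n)/\sqrt{2\ell}$ *for every integer* $\ell\ge1$.

*Proof.* Since $\mathbb E_\gamma|\langle\gamma,x\rangle|=\sqrt{2/\pi}\,\|x\|$, it suffices to treat $d=1$. Let $\rho=\mathbb P(r\ge0)$, and choose $j\in\{0,\ldots,\ell-1\}$ with $j/\ell\le\rho\le(j+1)/\ell$.

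Let $h=1$ if more than $j$ of $r_1,\ldots,r_\ell$ are nonnegative, and $h=-1$ otherwise. For $W\sim\mathrm{Bin}(\ell-1,\rho)$, put

$$\psi=\mathbb P(W=j),\qquad v=\mathbb P(W>j)-\mathbb P(W<j).$$

Then $|v|\le1-\psi$. By symmetry and conditioning on $r_1$,

$$\mathbb E|g_\ell|\ge\mathbb E[g_\ell h]=\mathbb E[r_1h]=\psi\,\mathbb E|r|+vm .$$

Thus $V(\ell)\ge\psi V(1)$.

For fixed $j$, the function $\rho\mapsto\psi$ is log-concave. Its minimum on $[j/\ell,(j+1)/\ell]$ is therefore at an endpoint $i/\ell$, where it equals $\mathbb P(\mathrm{Bin}(\ell,i/\ell)=i)$. This probability is $1$ if $i\in\{0,\ell\}$. Otherwise it is at least $(8i(1-i/\ell))^{-1/2}$ by the standard binomial estimate [14], and hence at least $(2\ell)^{-1/2}$. ∎

**Combining the scales.** Lemma 8 loses an extra factor $\sqrt2$ each time it is used. We pay for this loss at the start of each run of disagreement, where Lemma 7 prevents a sudden rise of $p$.

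Let $G(p)=p(1-p)+80p^2(1-p)^2$. Then $\omega(\Phi)=\min\{G(p),\kappa\}$. Call $k$ *noisy* if $G(p(2^k))\ge\kappa$, and *quiet* otherwise. The function $G$ increases on $[0,1/2]$, and

$$G(1/16)<0.334<\kappa<0.371<G(1/15).$$

So noisy indices have $p>1/16$ and quiet indices have $p<1/15$. We need two elementary bounds:

$$-\log(1-p)\le p+p^2\le G(p)\qquad(0\le p\le1/15),\tag{5}$$

$$-\log\big((1-p)(1-2p)\big)\le3.2\,p\le G(p)\qquad(1/32\le p\le1/15).\tag{6}$$

The first inequality in (6) follows from convexity and $15\log(225/182)<3.2$. The second follows from $G(p)/p\ge\frac{14}{15}+\frac{80}{32}(\frac{31}{32})^2>3.2$.

Cut $\{0,\ldots,L-1\}$ just before each quiet index. Define the *loss* of a block $\{k,\ldots,k'-1\}$ as $\log(V(2^k)/V(2^{k'}))$. There are three kinds of block.

1. *An initial block of $s$ noisy indices.* By Lemma 8, its loss is at most $(s+1)\kappa$.
2. *A single quiet index $k$.* By Lemma 6 and (5), its loss is at most $\omega(\Phi(2^k))$.
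3. *A quiet index $k$ followed by $s\ge1$ noisy indices.* Put $p=p(2^k)$. Lemma 7 gives $1/16<p(2^{k+1})\le2p$, so $1/32<p<1/15$. Apply Lemma 6 twice, and then Lemma 8 with $\ell=2^{s-1}$. By (6), the loss is at most
$$-\log\big((1-p)(1-2p)\big)+s\kappa\le\omega(\Phi(2^k))+s\kappa .$$

The total loss is at most $\mathcal A_L+\kappa$, which is (1). Letting $L\to\infty$ gives the left inequality in (2).

**Upper bound.** Assume $B<\infty$. If $\angle(x,m)<\pi/2$, then $1-\cos(x,m)\le\sin^2\angle(x,m)\le\|x-m\|^2/\|m\|^2$. Otherwise $\|x-m\|\ge\|m\|$. In both cases $1-\cos(x,m)\le2\|x-m\|^2/\|m\|^2$. Hence

$$\Phi(n)\le2\big(1-\|\mathbb E\,U(g_n)\|\big)\le2\,\mathbb E[1-\cos(g_n,m)]\le4B/n.\tag{7}$$

The sum $\sum_{k\ge0}\min\{1,x2^{-k}\}$ equals $2x$ for $x\le1$ and is at most $2+\log_2x$ for $x>1$. Therefore

$$\sum_{k\ge0}\min\{1,x2^{-k}\}\le\log_2(1+4x).\tag{8}$$

Combining (4), (7) and (8) with $x=20B$ gives $e^{2\mathcal A}\le1+80B$. ∎

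### A.2 Proof of Theorem 2

**Construction.** Fix $\theta\in[3/4,1]$ and a slowly varying sequence $c_k\in(0,\kappa]$. Put $\mu_k=\exp(-\sum_{i<k}c_i)$, including $k=\infty$.

Call $k$ *high* if $c_k>\kappa/2$, and *low* otherwise. Partition the indices into blocks: the maximal runs of high indices, and the single low indices. For a block starting at $j$, let $j^+$ be the start of the next block, or $\infty$ if there is none. Define

$$\lambda_j=\frac{c_j2^{-j-1}}\theta,\qquad J_j=\frac{\mu_j-\mu_{j^+}}{\lambda_j}.$$

Then $\sum_j\lambda_j\le\kappa/\theta<1/2$. With probability $\lambda_j$, a sample receives label $j$ and $Y=J_j$. With the remaining probability, $Y=0$. Set $r=1-Y$.

The sum for $\mathbb EY$ telescopes, so $r$ is integrable and $m=\mu_\infty$. Also $\mathbb E|r|+m=2\mathbb Er^+\ge1$. Hence

$$\log(1+R)\ge\sum_kc_k.\tag{9}$$

For a low block, $\mu_j-\mu_{j^+}\le c_j\mu_j$. For a high block, $\mu_j-\mu_{j^+}\le\mu_j\le6c_j\mu_j$. This gives

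$$\begin{aligned}
J_j&\le\theta2^{j+1}\mu_j, & \lambda_jJ_j^2&\le2c_j2^j\mu_j^2 &&\text{(low)},\\
J_j&\le12\cdot2^j\mu_j, & \lambda_jJ_j^2&\le72c_j2^j\mu_j^2 &&\text{(high)}.
\end{aligned}$$

**Bounding the disagreement.** We show that $\Phi(2^k)\le5000c_k$ for all $k$. This is trivial for high $k$, so let $k$ be low and put $n=2^k$.

Let $\tilde Y$ equal $Y$ on labels below $k$, and zero otherwise. Since $k$ starts a block, $\mathbb E\tilde Y=1-\mu_k$. Put

$$Z=\frac1{n\mu_k}\sum_{i=1}^n(\tilde Y_i-\mathbb E\tilde Y).$$

If $g_n\le0$, then either some sample has a label at least $k$, or $Z\ge1$. Therefore

$$\Phi(n)\le4\,\mathbb P(g_n\le0)\le4\Big(n\sum_{j\ge k}\lambda_j+\mathbb P(Z\ge1)\Big).$$

By slow variation, $n\sum_{j\ge k}\lambda_j\le\frac{c_k}{2\theta}\sum_{t\ge0}2^{-3t/4}\le2c_k$.

For a block start $j<k$, let $\ell$ be the number of low indices in $[j,k)$. Then

$$\frac{2^j\mu_j^2}{2^k\mu_k^2}=\prod_{i=j}^{k-1}\frac{e^{2c_i}}2\le2^{-\ell/2},\qquad c_j\le2^{5/4}\,2^{\ell/4}c_k .$$

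The second bound follows directly from slow variation if $[j,k)$ contains no high index. Otherwise its last high index $i$ satisfies $k-i\le\ell+1$, and $c_j\le\kappa<2c_i\le2\cdot2^{(\ell+1)/4}c_k$.

Each value of $\ell$ occurs for at most one low block and one high block. Thus

$$\operatorname{Var}Z\le\sum_{j<k}\frac{\lambda_jJ_j^2}{2^k\mu_k^2}\le\frac{74\cdot2^{5/4}}{1-2^{-1/4}}\,c_k\le1110\,c_k .$$

Chebyshev's inequality now gives $\Phi(2^k)\le4448c_k$, as required.

**Part (a).** Take $\theta=1$ and $c_k=\min\{\phi_k/5000,\kappa\}$. This sequence is slowly varying, and the resulting law obeys the envelope. By (4), $c_k\ge\omega(\phi_k/10^4)$. Now apply (9).

**Part (b).** Fix $\theta\in[3/4,1)$ with $\theta^2>1-\eta$, and take $c_k=\theta^2\phi_k/4$. For small $\delta$, all indices are low, and

$$n\sum_{j\ge k}\lambda_j\le\frac{c_k}{2\theta}\sum_{t\ge0}\Big(\frac{1+\delta}2\Big)^t=\frac{c_k}{\theta(1-\delta)}.$$

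The sequence $2^j\mu_j$ increases. So for $j<k$ we have $J_j\le\theta2^k\mu_{k-1}\le\theta e^{\delta}n\mu_k$. For small $\delta$, each summand of $Z$ is therefore at most $\beta=\sqrt\theta<1$.

Bennett's inequality [15] implies that a sum of independent centered variables, each at most $\beta$ and with total variance at most $v$, reaches $1$ with probability at most $(ev/\beta)^{1/\beta}$. Hence

$$\Phi(2^k)\le\frac{\theta\,\phi_k}{1-\delta}+4\Big(\frac{1110\,e\,c_k}\beta\Big)^{1/\beta}\le\phi_k\Big(\frac\theta{1-\delta}+O_\theta(\delta^{1/\beta-1})\Big).$$

For small $\delta$, this is at most $\phi_k$ for all $k$. Also $c_k\ge\theta^2\omega(\phi_k)/(1+20\delta)\ge(1-\eta)\omega(\phi_k)$ for small $\delta$. Now apply (9). ∎

### A.3 Proof of Theorem 3

**Lemma 9.** *Let $d=1$. Put $s_n=\mathbb E\operatorname{sgn}g_n$ and $s(z)=(1-z)\sum_{n\ge1}z^{n-1}s_n$. Then*

$$\log R\le\frac12\int_0^1\frac{1-s(z)^2}{1-z}\,dz .$$

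*Proof.* Let $S_n=ng_n$, $S_0=0$ and $M_n=\max_{0\le k\le n}S_k$. Kac's formula [6] states that $\mathbb E(M_k-M_{k-1})=\mathbb ES_k^+/k$.

For $y\ge0$, let $\tau_y$ be the first time that $S_k>y$. The event $\{\tau_y=k\}$ equals $\{M_{k-1}\le y<M_k\}$, so $\int_0^\infty\mathbb P(\tau_y=k)\,dy=\mathbb ES_k^+/k$. By independence of increments,

$$\mathbb P(S_n>y)\ge\sum_{k=1}^n\mathbb P(\tau_y=k)\,\mathbb P(S_{n-k}\ge0).$$

Integrate over $y$, and apply the same argument to $-r$. This gives

$$\mathbb ES_n^\pm\ge\sum_{k=1}^n\frac{\mathbb ES_k^\pm}k\,\mathbb P(\pm S_{n-k}\ge0).\tag{10}$$

For $0<z<1$, define

$$F_\pm(z)=\sum_{n\ge1}z^n\,\mathbb Eg_n^\pm,\qquad a_\pm=\frac{1-z}zF_\pm,\qquad\rho_\pm=(1-z)\sum_{n\ge1}z^{n-1}\mathbb P(\pm S_n>0).$$

Multiplying (10) by $z^n$ and summing gives $zF_\pm'\ge F_\pm(1-z\rho_\mp)/(1-z)$. Equivalently,

$$-(1-z)\,a_\pm'\le\rho_\mp\,a_\pm .$$

Since $a_+-a_-=m$ is constant, the two left-hand sides are equal. Call their common value $D$. From $\rho_+-\rho_-=s$ and $\rho_++\rho_-\le1$ we get

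$$D\le\frac{1-s}2\,a_+,\qquad D\le\frac{1+s}2\,a_- .$$

Average these with weights $(1+s)/2$ and $(1-s)/2$. With $a=a_++a_->0$, we obtain $D\le(1-s^2)a/4$, that is,

$$-(\log a)'\le\frac{1-s^2}{2(1-z)} .$$

Finally, $a(0+)=\mathbb E|r|$, and $a(1-)=|m|$ because $\mathbb E|g_n|\to|m|$. Integrating proves the lemma, including the case $m=0$. ∎

**Proof of (3).** Apply Lemma 9 to $\langle\gamma,r\rangle$ for fixed $\gamma$, and denote the resulting function by $s_\gamma$. The random-hyperplane identity [13] states that

$$\mathbb E_\gamma\big[\operatorname{sgn}\langle\gamma,x\rangle\operatorname{sgn}\langle\gamma,y\rangle\big]=1-\tfrac2\pi\angle(x,y).$$

With our convention, it also holds for zero vectors. Hence

$$I(z):=\mathbb E_\gamma[1-s_\gamma(z)^2]=\frac2\pi(1-z)^2\sum_{j,k\ge1}z^{j+k-2}\,\mathbb E\angle(g_j,g_k').$$

Since $\int_0^1(1-z)z^{b-2}dz=\frac1{b(b-1)}$, Tonelli's theorem gives

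$$\frac12\int_0^1\frac{I(z)}{1-z}\,dz=\mathcal T.\tag{11}$$

For almost every $\gamma$ we have $\mathbb E|\langle\gamma,r\rangle|>0$. If $m=0$, Lemma 9 therefore gives $\mathcal T=\infty$, and (3) holds. Otherwise it gives

$$\mathcal T\ge\mathbb E_\gamma\log\mathbb E|\langle\gamma,r\rangle|-\mathbb E_\gamma\log|\langle\gamma,m\rangle| .$$

Let $\tilde{\mathbb E}$ denote expectation reweighted by $\|r\|/\mathbb E\|r\|$. Jensen's inequality gives

$$\log\mathbb E|\langle\gamma,r\rangle|\ge\log\mathbb E\|r\|+\tilde{\mathbb E}\log|\langle\gamma,U(r)\rangle| .$$

The variable $\log|\langle\gamma,u\rangle|$ is integrable and has the same law for all unit vectors $u$. The Gaussian terms therefore cancel, and $\mathcal T\ge\log R$.

**Upper bound.** Assume $B<\infty$. Let $N,N'$ be independent of each other and of the samples, with $\mathbb P(N=n)=\mathbb P(N'=n)=(1-z)z^{n-1}$. Then $I(z)=\frac2\pi\mathbb E\angle(g_N,g'_{N'})$, and $I(z)\le1$ by its definition.

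The case split used for (7) also gives $\angle(x,m)\le\pi\|x-m\|/\|m\|$. By the triangle inequality for angles, $I(z)\le4\sqrt B\,\mathbb EN^{-1/2}$.

A sum of $N$ independent unit exponentials is exponential with rate $1-z$. Conditional Jensen therefore gives $\mathbb EN^{-1/2}\le\sqrt{\pi(1-z)}$. Put $C=4\sqrt{\pi B}$. By (11),

$$\mathcal T\le\frac12\int_0^1\min\{1,C\sqrt t\}\,\frac{dt}t=\begin{cases}C,&C\le1,\\1+\log C,&C>1.\end{cases}$$

Thus $e^{\mathcal T}\le1+eC\le1+20\sqrt B$.

**Near equality.** Let $r=\pm1$ with mean $m=1/R$, and put $v=\sqrt{1-m^2}$. Conditioning on the last step gives $s_{2k}=s_{2k-1}$ for $k\geq 1$, and $s_{2k+1}=s_{2k}+m\,\mathbb P(S_{2k}=0)$ for $k\ge0$, where $s_0=0$. Hence

$$s(z)=m\sum_{k\ge0}\binom{2k}k\Big(\frac{vz}2\Big)^{2k}=\frac m{\sqrt{1-v^2z^2}} .$$

By (11),

$$\mathcal T=\frac12\int_0^1\frac{v^2(1+z)}{1-v^2z^2}\,dz=\frac v2\log\frac{1+v}m+\frac12\log\frac1m\le\log(\sqrt2\,R).\qquad∎$$

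### A.4 Proofs of the Corollaries

**Corollary 4.** Symmetrization gives

$$n\,\mathbb E\|g_n\|\le2\,\mathbb E\Big(\sum_{i\le n}\|r_i\|^2\Big)^{1/2}\le2\,\mathbb E\Big(\sum_{i\le n}\|r_i\|^q\Big)^{1/q}\le2n^{1/q}\sigma_q .$$

By (1),

$$\mathcal A_L/\kappa\ge(2-2/q)L-3-2\log_2(\sigma_q/\mathbb E\|r\|).$$

By (4), $\mathcal A_L/\kappa\le L-(1-5\epsilon)N_L$. Together these prove the inequality.

For sharpness, fix $\beta\in(2-2/q,1)$ and a large period $P$. Let $H$ consist of the first $\lceil\beta P\rceil$ indices of each period. Apply the construction of Appendix A.2 with $\theta=1$ and $c_k=\kappa\,2^{-\operatorname{dist}(k,H)/4}$. Then $\mu_j\le2^{-\beta j/2}$, so $m=0$, and

$$\mathbb EY^q\le\sum_j2^{-j}(12\cdot2^j\mu_j)^q\le12^q\sum_j2^{j(q-1-q\beta/2)}<\infty .$$

Since $\Phi(2^k)\le5000c_k$, we have $\Phi(2^k)\le\epsilon$ except within distance $O(\log(1/\epsilon))$ of $H$. Hence $\liminf_L N_L/L\ge1-\beta-O(\log(1/\epsilon)/P)$. Let $P\to\infty$ and then $\beta\downarrow2-2/q$. ∎

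**Corollary 5.** Let $W$ be a sum of independent variables in $[0,2/K]$, with mean $\bar W$. Its variance is at most $2\bar W/K$. For $t=\bar W/2+1/160$, Bernstein's inequality [15] gives

$$\mathbb P(|W-\bar W|>t)\le2\exp\Big(-\frac{Kt^2}{4\bar W+4t/3}\Big)\le2e^{-3Kt/28}\le2e^{-K/1600}.$$

Write $\Phi_k=\Phi(2^k)$ and $Q=\{k<L:\Phi_k\le1/40\}$. Apply the bound to each $\hat\Phi_k$ and to $\sum_{k\in Q}\hat\Phi_k$. With probability at least $1-\delta$, all of the following hold:

- For $k\notin Q$, we have $5\Phi_k\le20\hat\Phi_k\le35\Phi_k$.
- For $k\in Q$, we have $20\hat\Phi_k\le7/8$, so the cap is inactive.
- On $Q$, we have $10\sum_Q\Phi_k-\frac18\le20\sum_Q\hat\Phi_k\le30\sum_Q\Phi_k+\frac18$.

Consequently,

$$\sum_{k<L}\min\{1,5\Phi_k\}-\tfrac18\ \le\ \hat{\mathcal A}/\kappa\ \le\ \sum_{k<L}\min\{1,40\Phi_k\}+\tfrac18 .$$

The first claim follows from (1), (4), the bound $\|m\|\le\mathbb E\|g_{2^L}\|$, and $2\sqrt2\cdot2^{1/16}<3$. The second follows from (7) and (8) with $x=160B$. ∎
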